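# A Polynomial Barrier for Distribution Regression with Sliced Wasserstein Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced Wasserstein kernels are universal, and kernel ridge regression with them converges at a polynomial rate when the target lies in their reproducing kernel Hilbert space. We ask how far this rate extends to ordinary statistics of a distribution, starting with averages $\mathbb P\mapsto\int g\,d\mathbb P$. For radial kernels of the Sliced 2-Wasserstein distance, we prove that a polynomial rate is possible if and only if $g$ is a polynomial. With $T$ bags, the best worst-case error for a mean absolute value is a power of $1/\log T$, already in dimension one. The lower bound holds for every kernel profile, bandwidth, regularisation and bag size, even with noiseless labels. It also covers linear optimal transport and the 2-Wasserstein distance itself. Ridge regression matches it up to constants in the exponent, whereas Sliced 1-Wasserstein and MMD kernels learn every Lipschitz average at a polynomial rate. Finally, we show that a smooth functional of a univariate distribution can be learned at a polynomial rate only if it is a function of finitely many moments.

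## 1. Introduction

In distribution regression, each input is a probability distribution $\mathbb P_t$ that is seen through a bag of samples, and one learns a real label $y_t$ from $T$ such bags. The simplest labels are averages $\int g\,d\mathbb P_t$ of an unknown response $g$. An example is the mean deviation of a patient's measurements from an unknown reference value.

The classical estimator is Kernel Ridge Regression (KRR) with a kernel built on the Maximum Mean Discrepancy (MMD) (Szabó et al., 2016; Fang et al., 2020). Meunier et al. (2022) replaced the MMD by the Sliced Wasserstein (SW) distances. They proved that the resulting kernels are universal. For targets in the Reproducing Kernel Hilbert Space (RKHS) and bags of size $n$, they bounded the error by $O(T^{-1/4}+n^{-1/8})$. Their ${\rm SW}_2$ kernel was the most accurate on perturbed images. They left open which targets favour transport over the MMD, and they suggested studying Linear Optimal Transport (LOT; Wang et al., 2013). Bachoc et al. (2023) later improved the dependence on $n$ under further assumptions.

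Universality gives no rate, and the rate is known only inside the RKHS. Sharp comparisons between the distances themselves (Vayer and Gribonval, 2021; Letrouit and Mérigot, 2026; Pegoraro, 2026) do not say which targets lie in between. We show that most familiar targets are out of reach of every polynomial rate.

Two related obstructions are known for Euclidean inputs. First, a Gaussian kernel of fixed bandwidth approximates non-smooth functions only logarithmically (Smale and Zhou, 2003), but tuning the bandwidth restores polynomial rates (Eberts and Steinwart, 2013). Second, when the input dimension tends to infinity, rotation invariant kernels and random features learn only low-degree polynomials (Yehudai and Shamir, 2019; Ghorbani et al., 2021; Donhauser et al., 2021). Our obstruction survives all tuning and occurs for data on the real line.

We borrow from Ghorbani et al. (2021) the near-orthogonality of zonal harmonics with random centres. We also use the fact that the Wasserstein space of the line contains Euclidean balls of every dimension (see Kloeckner, 2010). The new step is to place the signal in one light atom, and to convert derivatives in its position into high-degree harmonics in the positions of the other atoms.

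**Contributions.** We prove four results: 1) a lower bound for all radial estimators based on any distance that is proportional to the 2-Wasserstein distance on lines; 2) an upper bound for KRR, which shows that the rate for an average is governed by the polynomial approximation of $g$; 3) an exponential separation, on a single fixed target, between ${\rm SW}_2$ kernels and the ${\rm SW}_1$ and MMD kernels; 4) a rigidity theorem for nonlinear functionals, which applies to the smoothed entropy and to the RKHS of the doubly Gaussian MMD kernel.

**Paper organisation.** Sec. 2 defines the estimators. Sec. 3 states the general lower bound. Sec. 4 derives the rates for averages, and Sec. 5 treats smooth functionals. Proofs that are only sketched in the text are given in full in the Supplementary Material.

## 2. Distribution regression with radial estimators

**Tools and notations.** Let $\Omega$ be the closed unit ball of $\mathbb R^r$, and let $X$ be the set of probability measures on $\Omega$ with the weak topology. A *chord* is the intersection of $\Omega$ with a line through its interior. We identify it by arc length with an interval $\Lambda\subset[-1,1]$. A *segment* is a compact subinterval of positive length of a chord. Integrals over spheres use the uniform probability, and $\|\mathbb P-\mathbb Q\|_{\rm TV}=\sup_A|\mathbb P(A)-\mathbb Q(A)|$.

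For measures on a line, with quantile functions $F^{[-1]}$,
$$d_{W_p}(\mathbb P,\mathbb Q)=\big\|F_{\mathbb P}^{[-1]}-F_{\mathbb Q}^{[-1]}\big\|_{L^p(0,1)} .$$
With $\theta^*(x)=\langle\theta,x\rangle$, the sliced distance is defined by $d_{{\rm SW}_p}(\mathbb P,\mathbb Q)^p=\int_{S^{r-1}}d_{W_p}(\theta^*_\#\mathbb P,\theta^*_\#\mathbb Q)^p\,d\theta$.

For a continuous function $g$ we write $f_g(\mathbb P)=\int g\,d\mathbb P$. Its distances to the polynomials of degree at most $k$, on the ball and on a segment $I$, are
$$E_k(g)=\min_{\deg p\le k}\ \sup_\Omega|g-p|,\qquad e_k(g;I)=\min_{\deg p\le k}\Big(\frac1{|I|}\int_I|g-p|^2\Big)^{1/2}.$$

**Problem set-up.** The pairs $(\mathbb P_t,y_t)_{t=1}^T$ are drawn independently from a law $\rho$ on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. We observe $y_t$ and the empirical measure $\hat{\mathbb P}_{t,n}$ of $n$ independent samples from $\mathbb P_t$. We allow $n=\infty$, with $\hat{\mathbb P}_{t,\infty}=\mathbb P_t$. Given a kernel $K$ with RKHS $\mathcal H_K$, the KRR estimator minimises
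$$\frac1T\sum_{t=1}^T\big(f(\hat{\mathbb P}_{t,n})-y_t\big)^2+\lambda\|f\|_{\mathcal H_K}^2 .$$
Meunier et al. (2022) use $K_2=\exp(-\gamma d_{{\rm SW}_2}^2)$ and $K_1=\exp(-\gamma d_{{\rm SW}_1})$. Their baseline is the doubly Gaussian kernel $K_{\rm MMD}=\exp(-\gamma d_{\rm MMD}^2)$, in which the MMD is built on a Gaussian kernel.

**Transport distances on lines.** Our lower bounds use only one property of the distance.

**Definition 1.** A pseudo-distance $d$ on $X$ is *quadratic on lines* if, on the measures supported by any given chord, it is a constant multiple of $d_{W_2}$.

**Remark 1.** This holds for $d_{W_2}$ itself. It holds for $d_{{\rm SW}_2}$ with any law on the directions, including a finite sample of directions, because a projection rescales a chord. It also holds for LOT with an absolutely continuous reference measure. Indeed, if $\mathbb P$ lives on $z_0+\mathbb Re$, its Brenier map is $z\mapsto z_0+F_{\mathbb P}^{[-1]}(F(\langle z,e\rangle))\,e$, where $F$ is the distribution function of $\langle z,e\rangle$ under the reference. The $L^2$ distance between two such maps is $d_{W_2}$.

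**Radial estimators.** We fix a pseudo-distance $d$ that is quadratic on lines.

**Definition 2.** An estimator is *radial* if its output has the form
$$\hat f(\mathbb P)=\sum_{t=1}^T h_t\big(d(\mathbb P,\hat{\mathbb P}_{t,n})^2\big),\tag{1}$$
where the locally bounded Borel functions $h_t$ may depend on the data in any way.

This class contains KRR with every radial kernel of $d$, whatever rule selects the profile, the bandwidth and $\lambda$. It also contains support vector machines, kernel gradient descent, sums over several bandwidths and indefinite radial kernels.

For a continuous target $f:X\to[-1,1]$, the best error that radial estimators can guarantee is
$$\mathcal R_T(f)=\inf_{n\le\infty}\ \inf_{\hat f\text{ radial}}\ \sup_{\rho:\,f_\rho=f}\Big(\mathbb E\|\hat f-f\|^2_{L^2_{\rho_X}}\Big)^{1/2}.$$
The target is fixed, and the supremum reflects the fact that the known guarantees are uniform in $\rho_X$. We say that $f$ is *learned at a polynomial rate* if $\mathcal R_T(f)=O(T^{-\nu})$ for some $\nu>0$.

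## 3. The polynomial barrier

All our lower bounds follow from one statement. It concerns any functional that is approximately an average near some finitely supported measure.

**Proposition 2.** *Let $I,J$ be disjoint segments of a chord $\Lambda$, and let $\mathbb P_0$ be finitely supported in $\Lambda\setminus(I\cup J)$. Let $\omega\in(0,1/4]$ and $\delta\ge0$. Suppose that the continuous functions $f:X\to[-1,1]$ and $g:\Lambda\to\mathbb R$ satisfy*
$$\Big|f(\mathbb P)-f(\mathbb Q)-\int g\,d(\mathbb P-\mathbb Q)\Big|\le\delta\,\|\mathbb P-\mathbb Q\|_{\rm TV}\tag{2}$$
*for all $\mathbb P,\mathbb Q$ on $\Lambda$ within total variation $2\omega$ of $\mathbb P_0$. Then, for all $k\ge3$ and $T\ge1$,*
$$\mathcal R_T(f)\ \ge\ c\,k^{-5}\,T^{-20/k}\,\big(e_k(g;I)-\delta\big)-\frac1T,$$
*where $c>0$ depends only on $\omega|J|$.*

*Proof.* We outline the argument, which is carried out in Appendix B. Put an atom of mass $\eta\asymp m^{-5}$ at a uniform point $x\in I$, where $m\asymp kT^{4/k}$. Put $m$ heavier atoms in $J$, with displacements proportional to the coordinates of a uniform $\xi\in S^{m-1}$. The atoms never cross, so each term of (1) is a function of
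$$\langle\xi,w_t\rangle-\kappa_t(x-x_t)^2$$
for some direction $w_t$, some point $x_t$ and a very small $\kappa_t$.

After averaging over $\xi$, a derivative of order about $k$ in $x$ involves only spherical harmonics of degree at least $k/2$. In those degrees the $T$ terms are nearly orthogonal, so they cannot be large and cancel each other. The average of $\hat f$ is therefore close to a polynomial in $x$ of degree at most $k$. The average of $f$ is close to $\eta g(x)$ plus a constant. Bags with fewer than $1/\eta$ points are handled by a two-point example. ∎

The proof uses noiseless labels and bounds the error of all functions of the form (1) at once. It therefore applies even if an oracle that knows $f$ and $\rho$ chooses the $h_t$.

## 4. Learning rates for averages

**Theorem 3.** *For every segment $I$ in the interior of $\Omega$ there is $c>0$ such that, for all continuous $g:\Omega\to[-1,1]$, all $k\ge3$ and all $T\ge1$,*
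$$\mathcal R_T(f_g)\ \ge\ c\,k^{-5}\,T^{-20/k}\,e_k(g;I)-\frac1T .$$

*Proof.* Apply Prop. 2 with $\delta=0$ and $\omega=1/4$. Take $J$ on one side of $I$, and take $\mathbb P_0$ to be a point mass on the other side. ∎

The estimator of Meunier et al. (2022) has an upper bound of the same shape.

**Theorem 4.** *There are $c,C>0$ depending only on $r$ with the following property. Let $k\ge1$ and $\underline T=\min(T,n)$. The bandwidths and $\lambda$ can be chosen from $(r,k,\underline T)$ so that, whenever $f_\rho=f_g$ for a continuous $g:\Omega\to[-1,1]$, KRR satisfies*
$$\Big(\mathbb E\|\hat f-f_g\|^2_{L^2_{\rho_X}}\Big)^{1/2}\le C\begin{cases}E_k(g)+k\,\underline T^{-c/k}&\text{with }K_2,\\[2pt] E_k(g)+k\,\underline T^{-c}&\text{with }K_1\text{ or }K_{\rm MMD}.\end{cases}$$

The proof is in Appendix C. The two lines differ because the average of a polynomial of degree $k$ has degree $k$ in the quantile functions, but is affine in the distribution functions.

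**Corollary 5.** *Let $d=d_{{\rm SW}_2}$, and let $g:\Omega\to[-1,1]$ be continuous. Then $f_g$ is learned at a polynomial rate if and only if $g$ is a polynomial. Otherwise $\mathcal R_T(f_g)=T^{-o(1)}$. Moreover, as $T\to\infty$:*

| $g(x)$ | $\mathcal R_T(f_g)$ |
|---|---|
| polynomial of degree $k\ge22$ | between constant multiples of $T^{-20/(k-1)}$ and $T^{-c/k}$ |
| $e^{x_1-1}$ | $\exp\big(-\Theta(\sqrt{\log T\,\log\log T})\big)$ |
| $1/(2-x_1)$ | $\exp\big(-\Theta(\sqrt{\log T})\big)$ |
| $\lvert x_1\rvert$ | between constant multiples of $(\log T)^{-13/2}$ and $\log\log T/\log T$ |

*In each row the upper bound is attained by KRR with $K_2$ and $n=T$.*

The computations are in Appendix D.

**Comparison with ${\rm SW}_1$ and MMD kernels.** If $g$ is Lipschitz, Jackson's theorem gives $E_k(g)=O(1/k)$. By Thm. 4, KRR with $K_1$ or $K_{\rm MMD}$ then has error $O(\underline T^{-c/2})$. For the fixed target $\int|x_1|\,d\mathbb P$, these kernels reach error $\varepsilon$ with polynomially many bags of polynomial size. Every radial ${\rm SW}_2$ or LOT estimator needs $\exp(\Omega(\varepsilon^{-2/13}))$ bags, whatever their size. Thus the two SW kernels, which share the same bound inside their RKHS, are exponentially far apart on an elementary target.

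## 5. Rigidity for smooth functionals

Let $X_\Lambda$ be the set of probability measures on a chord $\Lambda$. We say that $f$ has an *influence function* on $\Lambda$ if there is a jointly continuous $f':X_\Lambda\times\Lambda\to\mathbb R$ with
$$f(\mathbb Q)-f(\mathbb P)=\int_0^1\!\!\int f'\big((1-s)\mathbb P+s\mathbb Q;x\big)\,d(\mathbb Q-\mathbb P)(x)\,ds\qquad(\mathbb P,\mathbb Q\in X_\Lambda).\tag{3}$$
For $r=1$ we have $X_\Lambda=X$, so the next result describes $f$ on its whole domain.

**Theorem 6.** *Let $f:X\to[-1,1]$ be continuous, with an influence function on $\Lambda$. Suppose that $\mathcal R_T(f)\le T^{-\nu}$ for some $\nu\in(0,1]$ and infinitely many $T$. Put $k=\lfloor20/\nu\rfloor+1$.*

1. *For every finitely supported $\mathbb P\in X_\Lambda$, the function $f'(\mathbb P;\cdot)$ is piecewise polynomial of degree at most $k$, with breakpoints only at atoms of $\mathbb P$.*
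2. *If these functions are also of class $C^{k+1}$, then on $X_\Lambda$ the functional $f$ depends only on the first $k$ moments.*

*Proof.* Fix a finitely supported $\mathbb P_0$ and put $g=f'(\mathbb P_0;\cdot)$. Take disjoint segments $I,J$ in the same component of $\Lambda\setminus\operatorname{supp}\mathbb P_0$. By (3) and the uniform continuity of $f'$, condition (2) holds with $\delta\to0$ as $\omega\to0$. If $e_k(g;I)>0$, choose $\omega$ so that $\delta<e_k(g;I)$. Since $20/k<\nu\le1$, Prop. 2 then contradicts the hypothesis. Hence $g$ is a polynomial of degree at most $k$ on every such $I$, which proves 1.

Under the assumption of 2, the continuous function $g^{(k+1)}$ vanishes off a finite set. So $g$ is a single polynomial of degree at most $k$. Finitely supported measures are dense and these polynomials form a closed space, so the same holds for $f'(\mathbb P;\cdot)$ at every $\mathbb P\in X_\Lambda$. The right side of (3) therefore vanishes when $\mathbb P$ and $\mathbb Q$ share their first $k$ moments. ∎

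**Corollary 7.** *After rescaling to $[-1,1]$, each of the following targets has $\mathcal R_T(f)=T^{-o(1)}$:*

1. *any function in the RKHS of $K_{\rm MMD}$ that is not constant on some $X_\Lambda$, so for $r=1$ any nonconstant function in that RKHS;*
2. *the differential entropy of $\mathbb P*\mathcal N(0,\sigma^2I_r)$, for any $\sigma>0$.*

The proof is in Appendix D.

**Remark 8.** Both conclusions of Thm. 6 describe targets that $K_2$ does learn. Every polynomial in finitely many moments is learned at a polynomial rate. To see this, multiply the approximants of Appendix C and apply (12) and Lemma 11. For $r=1$, the Gini mean difference
$$\iint|x-x'|\,d\mathbb P\,d\mathbb P=\int_0^1(4u-2)F_{\mathbb P}^{[-1]}(u)\,du$$
is linear in the quantile function, so it is also learned at a polynomial rate. At a finitely supported $\mathbb P$, its influence function is piecewise linear with breakpoints at the atoms. The smoothness assumption in part 2 therefore cannot be dropped.

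## 6. Conclusion

We have determined how far the polynomial rate of radial ${\rm SW}_2$ kernels extends among averages: it extends exactly to the polynomials. No choice of profile or regularisation changes this. The same lower bound holds for LOT and for the exact 2-Wasserstein distance, so it is not caused by slicing.

Three questions remain open. First, the constants in the exponents of Thms. 3 and 4 do not match. Second, our hard inputs are atomic and collinear, and their law depends on $T$ and $n$. The results limit distribution-free guarantees, and they do not exclude fast rates on a particular data set. Third, for $r\ge2$, Thm. 6 constrains a nonlinear functional only along chords.

# Supplementary Material

- Appendix A shows that sums of zonal functions are nearly polynomial in a weak coordinate.
- Appendix B proves Prop. 2.
- Appendix C proves Thm. 4.
- Appendix D proves Cors. 5 and 7.

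## A. Sums of zonal functions

A coordinate of a uniform point of $S^{m-1}$ has density $\psi(u)\propto(1-u^2)^\alpha$ on $[-1,1]$, where $\alpha=(m-3)/2$. Its moment of order $2j$ is at most $(2j-1)!!/m^j\le(j/m)^j$.

Let $G_\ell$ be the orthogonal polynomials of $\psi$, normalised by $G_\ell(1)=1$, and let $\tilde G_\ell$ be their orthonormal versions. We use two classical identities (Atkinson and Han, 2012, Ch. 2). For unit vectors $w,w'$,
$$\int_{S^{m-1}}\tilde G_\ell(\langle\xi,w\rangle)\,\tilde G_{\ell'}(\langle\xi,w'\rangle)\,d\xi=\mathbf 1_{\ell=\ell'}\,G_\ell(\langle w,w'\rangle).\tag{4}$$
If $V$ is a coordinate of a uniform point of $S^{m-2}$, then $G_\ell(u)=\mathbb E\,(u+\mathrm i\sqrt{1-u^2}\,V)^\ell$. The complex number in parentheses has modulus at most $\min(1,|u|+|V|)$. Hence
$$\sup_{\ell\ge j}G_\ell(u)^2\le\mathbb E\,(|u|+|V|)^{2j}.\tag{5}$$

**Lemma 9.** *Let $j\ge1$ and $m\ge16j$. Suppose that $w_1,\dots,w_T\in S^{m-1}$ satisfy*
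$$\sum_{s\ne t}\ \sup_{\ell\ge j}G_\ell(\langle w_s,w_t\rangle)^2\le\frac14.\tag{6}$$
*Let $I\subset[-1,1]$ be a segment, $x_t\in[-1,1]$ and $0\le\kappa_t\le1/(2m^2)$. For locally bounded Borel functions $\phi_t:\mathbb R\to\mathbb R$, put*
$$h(x,\xi)=\sum_{t=1}^T\phi_t\big(\langle\xi,w_t\rangle-\kappa_t(x-x_t)^2\big),\qquad\bar h(x)=\int_{S^{m-1}}h(x,\xi)\,d\xi.$$
*Then some polynomial $\pi$ of degree less than $2j$ satisfies*
$$\sup_I|\bar h-\pi|\le16\,j\,m^{-j}\sqrt T\,\|h\|,$$
*where $\|h\|$ is the $L^2$ norm for the uniform probability on $I\times S^{m-1}$.*

*Proof.* **Near-orthogonality.** Fix $x$ and put $b_t=\kappa_t(x-x_t)^2$. Expand $\phi_t(\cdot-b_t)=\sum_\ell a_{t\ell}\tilde G_\ell$ in $L^2(\psi)$. Then $A_t(x)=(\sum_{\ell\ge j}a_{t\ell}^2)^{1/2}$ is the distance from $\phi_t(\cdot-b_t)$ to the polynomials of degree less than $j$.

By (6), for every $\ell\ge j$ the matrix $[G_\ell(\langle w_s,w_t\rangle)]_{s,t}$ is within $1/2$ of the identity in Frobenius norm. Its eigenvalues are therefore at least $1/2$, and (4) gives
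$$\sum_tA_t(x)^2\le2\,\|h(x,\cdot)\|^2_{L^2(S^{m-1})}.\tag{7}$$

**Derivatives of one term.** Extend $\psi$ by zero. Since $\alpha\ge4j$, it is of class $C^{2j}$ on $\mathbb R$. Put
$$H_t(b)=\int\phi_t(u-b)\psi(u)\,du=\int\phi_t(v)\psi(v+b)\,dv.$$
For $i\le2j$ we have $H_t^{(i)}(b)=\int\phi_t(u-b)\psi^{(i)}(u)\,du$. The function $\psi^{(i)}$ annihilates polynomials of degree less than $i$. So, for $j\le i\le2j$, the Cauchy–Schwarz inequality gives
$$|H_t^{(i)}(b_t)|\le A_t(x)\,\|\psi^{(i)}/\psi\|_{L^2(\psi)}.$$

Leibniz's rule applied to $(1-u)^\alpha(1+u)^\alpha$ gives $|\psi^{(i)}/\psi|\le(2\alpha)^i(1-u^2)^{-i}$. For $\beta\ge1$ we have
$$\int_{-1}^1(1-u^2)^{\beta-1}du=\frac{2\beta+1}{2\beta}\int_{-1}^1(1-u^2)^\beta du\le2\int_{-1}^1(1-u^2)^\beta du.$$
Applying this $2i$ times yields $\int(1-u^2)^{-2i}\psi\le4^i$. Consequently
$$|H_t^{(i)}(b_t)|\le(2m)^iA_t(x)\qquad(j\le i\le2j).\tag{8}$$

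**Derivatives in $x$.** By Faà di Bruno's formula,
$$\frac{d^{2j}}{dx^{2j}}H_t\big(\kappa_t(x-x_t)^2\big)=\sum_{l=0}^j\frac{(2j)!}{l!\,(2j-2l)!}\big(2(x-x_t)\big)^{2j-2l}\kappa_t^{2j-l}H_t^{(2j-l)}(b_t).$$
Only derivatives of $H_t$ of order between $j$ and $2j$ occur. We have $|x-x_t|\le2$, $2m\kappa_t\le1/m$ and $32m\kappa_t\le1$. By (8), the sum has modulus at most
$$(2j)!\,A_t(x)\,(2m\kappa_t)^j\sum_{l=0}^j\frac{(32m\kappa_t)^{j-l}}{l!}\le e\,(2j)!\,m^{-j}A_t(x).$$
Since $\bar h(x)=\sum_tH_t(\kappa_t(x-x_t)^2)$, Cauchy–Schwarz and (7) give
$$|\bar h^{(2j)}(x)|\le e\,(2j)!\,m^{-j}\sqrt{2T}\,\|h(x,\cdot)\|_{L^2(S^{m-1})}.$$

Let $\pi$ be the Taylor polynomial of $\bar h$ of degree $2j-1$ at the midpoint of $I$. Because $|I|\le2$, the remainder is at most
$$\frac1{(2j-1)!}\int_I|\bar h^{(2j)}|\le4\sqrt2\,e\,j\,m^{-j}\sqrt T\,\|h\|.$$
Finally, $4\sqrt2\,e<16$. ∎

## B. Proof of Proposition 2

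We may assume that $e_k(g;I)>\delta$. Put
$$j=\Big\lfloor\frac{k+1}2\Big\rfloor,\qquad m=\big\lceil288\,k\,T^{4/k}\big\rceil,\qquad a=\omega|J|,\qquad\eta=\frac{a^2}{18\,m^5}.$$
Then $j\ge2$, $k/2\le j\le k$ and $2j-1\le k$. Also $\eta\le\omega$, and $\eta\ge c\,k^{-5}T^{-20/k}$ with $c$ depending only on $a$.

Fix $n$. We construct $\rho_X$ and use the labels $y=f(\mathbb P)$. We show that, with probability at least $1/2$, every function $h$ of the form (1) satisfies
$$2\,\|h-f\|_{L^2_{\rho_X}}\ge\eta\big(e_k(g;I)-\delta\big)-\frac1T.\tag{9}$$
This implies the proposition. All measures below live on $\Lambda$, so we can absorb a constant into the $h_t$ and take $d=d_{W_2}$.

### B.1. Large bags: $n\ge1/\eta$

**The inputs.** Let $z_1,\dots,z_m$ be the midpoints of the partition of $J$ into $m$ equal intervals, and put $\Delta=|J|/(3m)$. For $x\in I$ and $\xi\in S^{m-1}$, define
$$\mathbb P_{x,\xi}=(1-\omega-\eta)\,\mathbb P_0+\frac\omega m\sum_{i=1}^m\delta_{z_i+\Delta\xi_i}+\eta\,\delta_x.$$
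Let $\rho_X$ be the law of $\mathbb P_{x,\xi}$ for independent uniform $x$ and $\xi$. Write $\xi^t$ for the value of $\xi$ in $\mathbb P_t$.

The order of the atoms does not depend on $(x,\xi)$. Hence there are fixed disjoint intervals $B_0,\dots,B_m\subset(0,1)$ with $|B_0|=\eta$ and $|B_i|=\omega/m$ for $i\ge1$, on which the quantile function of $\mathbb P_{x,\xi}$ equals $x$ and $z_i+\Delta\xi_i$ respectively. Elsewhere it does not depend on $(x,\xi)$.

Let $x_t\in[-1,1]$ be the mean over $B_0$ of the quantile function of $\hat{\mathbb P}_{t,n}$. Write its mean over $B_i$ as $z_i+\Delta\zeta^t_i$, which defines $\zeta^t\in\mathbb R^m$. Then
$$d_{W_2}(\mathbb P_{x,\xi},\hat{\mathbb P}_{t,n})^2=\eta(x-x_t)^2+\Gamma\,\|\xi-\zeta^t\|^2+c_t,\qquad\Gamma=\frac{\omega\Delta^2}m\ge\frac{a^2}{9m^3},\tag{10}$$
where $c_t$ does not depend on $(x,\xi)$. Put $w_t=\zeta^t/\|\zeta^t\|$, or $w_t=\xi^t$ if $\zeta^t=0$.

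**Lemma 10.** *With probability at least $1/2$, condition (6) holds and $\|\zeta^t\|\ge1/2$ for all $t$.*

*Proof.* Let $D_t$ be the uniform distance between the distribution functions of $\mathbb P_t$ and $\hat{\mathbb P}_{t,n}$. Comparing the means of their quantile functions over the $B_i$ gives
$$\|\zeta^t-\xi^t\|\le\sum_i|\zeta_i^t-\xi_i^t|\le\frac m{\omega\Delta}\,d_{W_1}(\mathbb P_t,\hat{\mathbb P}_{t,n})\le\frac{6m^2}a\,D_t.$$
The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(D_t>u)\le2e^{-2nu^2}$ (Massart, 1990). It gives
$$\mathbb ED_t^{2j}\le\frac{2\,j!}{(2n)^j}\le(j\eta)^j,$$
and $D_t=0$ if $n=\infty$. So $\|\zeta^t-\xi^t\|$ has $L^{2j}$ norm at most $\tau=\sqrt{2j/m}$.

The variable $V$ of (5) and the products $\langle\xi^s,\xi^t\rangle$, $s\ne t$, also have $L^{2j}$ norm at most $\tau$. Moreover $\|w_t-\xi^t\|\le2\|\zeta^t-\xi^t\|$, so $\langle w_s,w_t\rangle$ has $L^{2j}$ norm at most $5\tau$. By (5) and Minkowski's inequality,
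$$\mathbb E\sup_{\ell\ge j}G_\ell(\langle w_s,w_t\rangle)^2\le(6\tau)^{2j}=\Big(\frac{72j}m\Big)^j\le\big(4T^{4/k}\big)^{-j}\le\frac1{16T^2}.$$
By Markov's inequality, (6) fails with probability at most $1/4$. Similarly, the probability that $\|\zeta^t-\xi^t\|>1/2$ for some $t$ is at most $T(2\tau)^{2j}\le1/16$. ∎

**The barrier.** We work on the event of Lemma 10. Since $\|\xi\|=1$, the right side of (10) equals a constant minus
$$2\Gamma\|\zeta^t\|\big(\langle\xi,w_t\rangle-\kappa_t(x-x_t)^2\big),\qquad\text{where}\quad\kappa_t=\frac\eta{2\Gamma\|\zeta^t\|}\le\frac\eta\Gamma\le\frac1{2m^2}.$$
Thus every $h$ of the form (1), viewed as a function of $(x,\xi)$, is covered by Lemma 9.

Put $\varepsilon=\|h-f\|_{L^2_{\rho_X}}$, so that $\|h\|\le1+\varepsilon$. We have $m^{-j}\le(288k)^{-2}T^{-2}$, so $16\,j\,m^{-j}\sqrt T\le1/T$. Hence $\bar h$ is uniformly within $(1+\varepsilon)/T$ of a polynomial of degree at most $k$.

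Let $\bar f(x)=\int f(\mathbb P_{x,\xi})\,d\xi$. All the measures $\mathbb P_{x,\xi}$ are within total variation $2\omega$ of $\mathbb P_0$, and changing $x$ moves a mass $\eta$. By (2), $\bar f$ is uniformly within $\eta\delta$ of $\eta g$ plus a constant. Jensen's inequality in $\xi$ now gives
$$\varepsilon\ge\Big(\frac1{|I|}\int_I|\bar h-\bar f|^2\Big)^{1/2}\ge\eta\,e_k(g;I)-\eta\delta-\frac{1+\varepsilon}T.$$
This implies (9).

### B.2. Small bags: $n<1/\eta$

Let $E$ be the uniform distance on $I$ from $g$ to the polynomials of degree at most two. Then $E\ge e_k(g;I)>0$. By duality, some signed measure on $I$ of norm one annihilates these polynomials and integrates $g$ to $E$. Doubling its positive and negative parts gives probability measures $\mathbb Q_+,\mathbb Q_-$ on $I$. They have the same first two moments, and $\int g\,d(\mathbb Q_+-\mathbb Q_-)=2E$.

In any measure $(1-\eta)\mathbb P_0+\eta\mathbb Q$ with $\mathbb Q$ on $I$, the component $\mathbb Q$ occupies the same interval of quantile levels, of length $\eta<1/n$. One of the two open halves of this interval contains no multiple of $1/n$. Let $z=\max I$ if it is the lower half, and $z=\min I$ otherwise. Define
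$$\mathbb P_\pm=(1-\eta)\,\mathbb P_0+\frac\eta2\,\delta_z+\frac\eta2\,\mathbb Q_\pm,$$
and let $\rho_X$ be uniform on $\{\mathbb P_+,\mathbb P_-\}$.

The quantile functions of $\mathbb P_+$ and $\mathbb P_-$ differ only on the chosen half. There, the quantile function of every $n$-point empirical measure is constant. Since $\mathbb Q_+$ and $\mathbb Q_-$ share two moments, $\mathbb P_+$ and $\mathbb P_-$ are at the same $d_{W_2}$ distance from every bag. Hence $h(\mathbb P_+)=h(\mathbb P_-)$ for every $h$ of the form (1). By (2),
$$2\,\|h-f\|_{L^2_{\rho_X}}\ge|f(\mathbb P_+)-f(\mathbb P_-)|\ge\frac\eta2(2E-\delta)\ge\eta\big(e_k(g;I)-\delta\big).$$
This proves (9) and completes the proof of Prop. 2. ∎

## C. Proof of Theorem 4

### C.1. From approximation to estimation

Each of the three kernels has the form $K(\mathbb P,\mathbb Q)=\exp(-\gamma\|\Phi(\mathbb P)-\Phi(\mathbb Q)\|^2)$. The feature maps are as follows.

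- For $K_2$, $\Phi(\mathbb P)(u,\theta)=F^{[-1]}_{\theta^*_\#\mathbb P}(u)$ in $L^2((0,1)\times S^{r-1})$.
- For $K_1$, $\Phi(\mathbb P)(u,v,\theta)=\mathbf 1\{u\le F_{\theta^*_\#\mathbb P}(v)\}$ in $L^2((0,1)\times[-1,1]\times S^{r-1})$.
- For $K_{\rm MMD}$, $\Phi$ is the kernel mean embedding.

In all cases $\|\Phi\|^2\le2$ and
$$\mathbb E\|\Phi(\mathbb P)-\Phi(\hat{\mathbb P}_n)\|^2\le2n^{-1/2}.\tag{11}$$
For the SW kernels, this follows from the inequalities $d_{W_2}^2\le2d_{W_1}$ and $\mathbb E\,d_{W_1}\le\int_{-1}^1\sqrt{F(1-F)/n}\le n^{-1/2}$ on each slice. For the MMD, the left side is at most $1/n$.

Expanding $\exp(2\gamma\langle\Phi(\mathbb P),\Phi(\mathbb Q)\rangle)$ in tensor powers gives the standard bound
$$\Big\|e^{-\gamma\|\Phi\|^2}\prod_{i=1}^\ell\langle\Phi,v_i\rangle\Big\|_{\mathcal H_K}\le\sqrt{\frac{\ell!}{(2\gamma)^\ell}}\ \prod_{i=1}^\ell\|v_i\|\qquad(\ell\ge0).\tag{12}$$

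**Lemma 11.** *Let $\gamma\le1$ and $\lambda=\underline T^{-3/16}$. For every $f^*$ with $\|f^*\|_{\mathcal H_K}\le\underline T^{1/16}$, KRR satisfies*
$$\mathbb E\|\hat f-f_\rho\|^2_{L^2_{\rho_X}}\le\|f^*-f_\rho\|_\infty^2+23\,\underline T^{-1/16}.$$

*Proof.* Up to a constant, the risk of $f\in\mathcal H_K$ is $\langle f,\Sigma f\rangle-2\langle f,b\rangle$, where $\Sigma=\mathbb E\,K_{\mathbb P}\otimes K_{\mathbb P}$ and $b=\mathbb E\,yK_{\mathbb P}$. The empirical risk has the same form, with averages $\hat\Sigma,\hat b$ over the bags.

By (11), $\mathbb E\|K_{\mathbb P}-K_{\hat{\mathbb P}_n}\|\le2n^{-1/4}$. Put $Z=\|\hat\Sigma-\Sigma\|_{\rm HS}+2\|\hat b-b\|$. Separating variance and bias gives
$$\mathbb EZ\le3T^{-1/2}+8n^{-1/4}\le11\,\underline T^{-1/4}.$$
Both $\hat f$ and $f^*$ have norm at most $\lambda^{-1/2}$. On that ball, the two quadratic functionals differ by at most $Z/\lambda$. Since $\hat f$ minimises the penalised empirical risk, its excess risk is at most
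$$\|f^*-f_\rho\|_\infty^2+\lambda\|f^*\|_{\mathcal H_K}^2+2Z/\lambda.$$
Taking expectations proves the lemma. ∎

### C.2. Approximation of averages

Let $\varepsilon\in(0,1/2]$ and $\gamma=\varepsilon$. Let $p$ attain $E_k(g)$, so that $|p|\le2$ on $\Omega$.

**Ridge representation.** Let $C_\ell^{r/2}$ be the Gegenbauer polynomial, which is bounded on $[-1,1]$ by $\binom{\ell+r-1}{\ell}\le(\ell+1)^{r-1}$. For the uniform probability on $\Omega$, the projection onto the orthogonal polynomials of degree $\ell$ has kernel
$$\Big(1+\frac{2\ell}r\Big)\int_{S^{r-1}}C_\ell^{r/2}(\langle\theta,x\rangle)\,C_\ell^{r/2}(\langle\theta,x'\rangle)\,d\theta$$
(Petrushev, 1998; Xu, 2007). For $r=1$ this is the Legendre kernel. Summing over $\ell\le k$ gives
$$p(x)=\int_{S^{r-1}}p_\theta(\langle\theta,x\rangle)\,d\theta,\qquad\deg p_\theta\le k,\qquad\sup_{[-1,1]}|p_\theta|\le M:=2(k+1)^{2r}.$$
Markov's inequality gives $|p_\theta'|\le k^2M$ on $[-1,1]$. Bernstein's growth estimate gives $|p_\theta|\le(1+\sqrt2)^kM$ on the complex unit circle, so every coefficient of $p_\theta$ has modulus at most $3^kM$.

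**The kernel $K_2$.** We have $f_p(\mathbb P)=\iint p_\theta(\Phi(\mathbb P)(u,\theta))\,du\,d\theta$. The function $\Phi(\mathbb P)$ takes values in $[-1,1]$. It is monotone in $u$ and 1-Lipschitz in $\theta$.

Put $N=\lceil3k^2M/\varepsilon\rceil$ and divide $(0,1)$ into $N$ equal cells. Let $v_{u,\theta}$ be the uniform probability density on the product of the cell of $u$ and the cap $\{\theta':\|\theta'-\theta\|\le1/N\}$. The sphere is covered by $(3N)^r$ such caps, so $\|v_{u,\theta}\|^2\le(3N)^{r+1}$. The monotonicity and Lipschitz properties give
$$\int_0^1\big|\langle\Phi(\mathbb P),v_{u,\theta}\rangle-\Phi(\mathbb P)(u,\theta)\big|\,du\le\frac3N.$$
Therefore $f_0=\iint p_\theta(\langle\Phi,v_{u,\theta}\rangle)\,du\,d\theta$ is uniformly within $\varepsilon$ of $f_p$.

Put $f^*=e^{-\gamma\|\Phi\|^2}f_0$. Then $\|f^*-f_g\|_\infty\le E_k(g)+O(\varepsilon)$. By (12) and $k/\varepsilon\ge2$,
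$$\|f^*\|_{\mathcal H_K}\le(k+1)\,3^kM\sqrt{k!}\;\varepsilon^{-k/2}(3N)^{(r+1)k/2}\le(k/\varepsilon)^{C_rk},$$
where $C_r\ge2$ depends only on $r$.

**The kernel $K_1$.** Integration by parts gives
$$f_p=\int p_\theta(1)\,d\theta-\langle\Phi,w\rangle,\qquad w(u,v,\theta)=p_\theta'(v).$$
Hence $f^*=e^{-\gamma\|\Phi\|^2}f_p$ is within $E_k(g)+O(\varepsilon)$ of $f_g$. By (12), its norm is at most $M+k^2M/\sqrt\varepsilon\le(k/\varepsilon)^{C_r}$, after enlarging $C_r$ if needed.

**The kernel $K_{\rm MMD}$.** The polynomial $p$ is $k^2M$-Lipschitz on $\Omega$. Extend it to a function $\tilde p$ on $\mathbb R^r$ that is $2k^2M$-Lipschitz, bounded by $2$, and zero outside $2\Omega$. Take the inner kernel $\exp(-\|x-x'\|^2/(2s^2))$ with $s=\varepsilon/(k^2M)$.

The convolution $w=\tilde p*\mathcal N(0,s^2I_r)$ is an integral of sections of the inner kernel, so its RKHS norm is $O_r(s^{-r})$. It is within $O_r(\varepsilon)$ of $p$ on $\Omega$. Hence $f^*=e^{-\gamma\|\Phi\|^2}\langle\Phi,w\rangle$ is within $E_k(g)+O_r(\varepsilon)$ of $f_g$. By (12), its norm is again at most $(k/\varepsilon)^{C_r}$, after enlarging $C_r$.

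**End of the proof.** Put $c=1/(16C_r)$. Choose $\varepsilon=k\,\underline T^{-c/k}$ for $K_2$, and $\varepsilon=k\,\underline T^{-c}$ for the other two kernels. If $\varepsilon\le1/2$, then $\|f^*\|_{\mathcal H_K}\le\underline T^{1/16}$ and $\underline T^{-1/32}\le\varepsilon$, so Lemma 11 gives the theorem. If $\varepsilon>1/2$, take $\lambda=1$. Then $|\hat f|\le1$ and the bound is trivial. ∎

## D. Proofs of the corollaries

**Proof of Corollary 5.** If $g$ is a polynomial, Thm. 4 gives a polynomial rate.

Conversely, suppose that for some $k$ we have $e_k(g;I)=0$ on every interior segment. On each interior cube, $g$ is then a polynomial of degree at most $k$ in each variable separately, hence a polynomial. These polynomials agree on overlaps, so $g$ is a polynomial on $\Omega$. Thus, if $g$ is not a polynomial, then for every $k$ some interior segment has $e_k(g;I)>0$. For every $k>20$, Thm. 3 gives $\mathcal R_T(f_g)\gtrsim T^{-20/k}$ as $T\to\infty$. So $\mathcal R_T(f_g)=T^{-o(1)}$.

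A polynomial of degree $k$ still has degree $k$ on some diameter. Applying Thm. 3 with $k-1$ and Thm. 4 with $k$ gives the first row of the table.

For the other rows, take $I=[-\frac12,\frac12]$ on the first axis and put $\tilde g(s)=g(s/2,0,\dots,0)$. Then $e_k(g;I)^2=\sum_{\ell>k}c_\ell^2$, where $c_\ell$ are the orthonormal Legendre coefficients of $\tilde g$. For smooth $\tilde g$, Rodrigues' formula gives
$$c_\ell=\frac{\sqrt{2\ell+1}}{2^{\ell+1}\,\ell!}\int_{-1}^1\tilde g^{(\ell)}(s)(1-s^2)^\ell\,ds.$$

- For $g=e^{x_1-1}$, this formula gives $e_k\ge e^{-O(k\log k)}$, and Taylor's theorem gives $E_k\le1/(k+1)!$. Take $k\asymp\sqrt{\log T/\log\log T}$ in Thms. 3 and 4.
- For $g=1/(2-x_1)$, it gives $e_k\ge e^{-O(k)}$, and the geometric series gives $E_k\le2^{-k}$. Take $k\asymp\sqrt{\log T}$.
- For $g=|x_1|$ and even $\ell$, the Legendre polynomial $P_\ell$ satisfies $\int_{-1}^1|s|P_\ell(s)\,ds=-2P_\ell(0)/((\ell-1)(\ell+2))$ and $|P_\ell(0)|\asymp\ell^{-1/2}$. So $|c_\ell|\asymp\ell^{-2}$ and $e_k\asymp k^{-3/2}$. Also $E_k=O(1/k)$. Take $k=\lceil\log T\rceil$ in Thm. 3, and $k=\lfloor c\log T/(2\log\log T)\rfloor$ in Thm. 4. ∎

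**Proof of Corollary 7.** In both cases it suffices to show that part 1 of Thm. 6 fails for every $k$.

For 1, let $\mathcal G$ be the RKHS of the inner Gaussian kernel on $\mathbb R^r$, and let $\mu_{\mathbb P}\in\mathcal G$ be the mean embedding. A function in the RKHS of $K_{\rm MMD}$ has the form $f(\mathbb P)=\Psi(\mu_{\mathbb P})$. Here $\Psi$ is $e^{-\gamma\|\cdot\|^2}$ times a power series on $\mathcal G$ that converges uniformly on bounded sets, so it is continuously differentiable. Hence $f'(\mathbb P;\cdot)=\nabla\Psi(\mu_{\mathbb P})\in\mathcal G$ is an influence function on every chord.

Elements of $\mathcal G$ are real analytic and vanish at infinity. So an element of $\mathcal G$ that is polynomial on a segment vanishes on the whole line through that segment. If part 1 of Thm. 6 held on $\Lambda$, then $f'$ would vanish at all finitely supported measures, and by continuity on all of $X_\Lambda$. By (3), $f$ would be constant on $X_\Lambda$.

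For 2, restrict to a diameter, and let $\varphi$ be the density of $\mathcal N(0,\sigma^2)$. Up to a constant, the target is the entropy of $\mathbb P*\varphi$ on the line. Its influence function is $-\varphi*\log(\mathbb P*\varphi)$. Formula (3) and joint continuity follow by dominated convergence, since $|\log(\mathbb P*\varphi)(v)|\le C(1+v^2)$ uniformly in $\mathbb P$.

At $\mathbb P=\frac12(\delta_{-1}+\delta_1)$, the influence function is a quadratic polynomial minus $\varphi*\log\cosh(\cdot/\sigma^2)$. The last function is real analytic and asymptotic to $|x|/\sigma^2$ at both infinities. It is therefore not a polynomial on any interval. ∎
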